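\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tN}{\widetilde N}
\newcommand{\tX}{\widetilde X}
\newcommand{\tL}{\widetilde\Lambda}

\title{Asynchronous Irregular Firing Is Unstable across Depth in Wide Spiking Networks with Delta Synapses and Subthreshold Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Initialisation schemes for deep spiking neural networks (SNNs) tune the weights so that a reference input makes every layer fire irregularly at a target rate. Whether the tuning carries over to inputs whose rate varies in time has remained open. We prove that for a standard class of networks it does not, at any target rate. We consider continuous-time integrate-and-fire networks in the infinite-width limit, with independent Gaussian weights, delta synapses, a refractory period, no background noise and a negative membrane drift at threshold. Hidden spike trains are not assumed to be Poisson. Suppose that the parameters are bounded and that the reference activity is asynchronous and irregular, both uniformly over the layers. If the input is slowed by a fraction $\varepsilon$ for a short time, then layer $L$ emits only $O((\varepsilon L)^{-2})$ spikes per neuron during that time, and the power of $L$ is exact. Afterwards, for large $L$, either this layer stays almost silent up to any fixed horizon or some layer fires a synchronous volley. If the input is sped up instead, then a fraction of layer $L$ that does not depend on $L$ fires within a time $O((\varepsilon L)^{-2})$. Thus, in this class, no choice of weight means and variances makes asynchronous irregular firing robust at large depth.
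\end{abstract}

\section{Introduction}

Surrogate gradients have made it possible to train spiking neural networks (SNNs) with many layers \cite{neftci}. Training has to start from a network in which activity reaches the last layer, and two failures are common. In the first, the spikes thin out from layer to layer until the network is silent. In the second, the neurons of the deep layers fire all together. A good initialisation should avoid both, and it should do so for a whole dataset.

Perez-Nieves and Goodman \cite{png} approached this problem with the population theory of leaky integrate-and-fire (LIF) neurons. They choose the weight variance for which Poisson input at a target rate produces output at the same rate. They found that a coarse timestep makes the rate fall below this prediction, which they called \emph{firing rate collapse}, and they gave corrections that recover the continuous-time rate. They left open how many layers can be stacked when the input is not homogeneous Poisson. Other schemes fix the statistics of the membrane potential \cite{rossbroich,micheli}. A recent one holds a chosen rate through thirty layers in discrete-time simulations \cite{vos}. These works construct a fixed point of an approximate layer-to-layer map. They do not prove that activity near this fixed point stays near it.

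The same question has a long history in neuroscience. Shadlen and Newsome \cite{shadlen} argued that irregular firing can carry a rate through successive layers, and van Rossum et al.\ \cite{vanrossum} obtained such propagation with added background noise. In other simulations \cite{diesmann,litvak} and in vitro \cite{reyes}, activity in deep layers dies out or becomes synchronous. The closest theory is the linear response of neurons driven by white noise. Their rate follows a change in the noise intensity without delay \cite{lindner,silberberg}, the high-frequency expansion of this response is known \cite{richardson}, and the same theory predicts fast oscillations in recurrent networks \cite{brunel}. These calculations have two limitations for our purpose. They are linear, and they replace the hidden spike trains by Poisson trains. The replacement is not valid even at infinite width, and it changes the behaviour of feedforward networks \cite{cateau}.

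In this paper we work directly with the nonlinear infinite-width recursion in continuous time. The neurons have delta synapses, a refractory period and no background noise, and their drift at threshold is negative. For LIF neurons the last condition says that the bias current alone cannot cause a spike, as in the networks of \cite{png}. We assume that the initialisation has succeeded on one input, in the sense that every layer is asynchronous and irregular, and that the parameters are bounded uniformly over the layers (Assumptions \ref{as:par} and \ref{as:ai}). We then change the speed of that input by a fraction $\varepsilon$ for a short time and obtain the following.

\begin{itemize}
\item \textbf{Vanishing activity.} During a slowdown, layer $L$ emits $O((\varepsilon L)^{-2})$ spikes per neuron. The power of $L$ cannot be improved (Theorem \ref{th:main}).
\item \textbf{Exploding activity.} After a speed-up, a fraction of layer $L$ that is independent of $L$ fires within a time $O((\varepsilon L)^{-2})$ (Theorem \ref{th:main}).
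\item \textbf{No asynchronous recovery.} In a deep enough network, the silence caused by a slowdown lasts up to any fixed horizon, whatever the input does next, unless some layer fires a volley of fixed size within a time $O(1/L)$ (Theorem \ref{th:spread}).
\end{itemize}

To our knowledge these are the first instability results across depth for this recursion that do not approximate the hidden spike trains. We also observe that the effect disappears when the leak and the refractory period are tied to the presynaptic activity (Theorem \ref{th:fix}).

\section{Background Theory}

This section defines the network and its infinite-width limit, and lists the facts about Gaussian measures that we use.

\subsection{Spiking Neural Networks}

Layer $0$ is the input and layers $l=1,\ldots,L$ are hidden. Each has $n$ units. We write $N_i^{(l)}(I)$ for the number of spikes that unit $i$ of layer $l$ emits in the time interval $I$. Below threshold, the membrane potential obeys
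\begin{equation}\label{eq:neuron}
dv_j^{(l)}=f_l\big(v_j^{(l)}\big)\,dt+\sum_{i=1}^n w_{ij}^{(l)}\,dN_i^{(l-1)} .
\end{equation}
When the potential reaches $V_{th}$ the neuron spikes and is then held at $V_r$ for a time $t_{ref}$. The LIF neuron has $f_l(v)=(I_{ext}-v)/\tau_m$. The weights are drawn once and are independent Gaussians with mean $\mu_l/n$ and variance $\sigma_l^2/n$.

\subsection{Population activity at infinite width}

Given the spikes of layer $l-1$, the summed input in \eqref{eq:neuron} is a Gaussian process whose moments are averages over that layer. At infinite width these averages become expectations \cite{lerchner,dummer}. We take the resulting recursion as our model. Let $N_{l-1}$ be the spike train of a typical unit of layer $l-1$. Let $X_l$ be the Gaussian process whose increments over intervals $I,J$ satisfy
\begin{equation}\label{eq:recursion}
\E X_l(I)=\mu_l\,\E N_{l-1}(I),\qquad
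\operatorname{Cov}\big[X_l(I),X_l(J)\big]=\sigma_l^2\,\E\big[N_{l-1}(I)N_{l-1}(J)\big].
\end{equation}
Then $N_l$ is the spike train of the neuron $dv=f_l(v)\,dt+dX_l$. The recursion keeps all the temporal correlations created by leak and reset.

The input $N_0$ is a simple point process with finite second moments on bounded intervals, such that $X_1$ has right-continuous paths with left limits. For $t\ge0$ we write
\[
N_l(t)=N_l((0,t]),\qquad X_l(t)=X_l((0,t]),\qquad \Lambda_l(t)=\E N_l(t).
\]
Thus $\Lambda_l$ is the cumulative population activity, in spikes per neuron. A hidden neuron fires at most once in $(0,t_{ref}]$, so
\begin{equation}\label{eq:brownian}
\E\big[N_l(t)N_l(t')\big]=\Lambda_l(\min(t,t')),\qquad 0\le t,t'\le t_{ref},\quad l\ge1 .
\end{equation}
On this interval, and on any other of the same length, $X_{l+1}$ is therefore a Wiener process with drift, run on the clock of the population activity. It is in general correlated with its own past.

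The network may be started at any time up to $0$, from subthreshold states that are independent of the inputs $X_l$. It may also have been running for ever, in which case we take any solution that is a causal function of $X_l$ and of independent randomness. The \emph{past} $\mathcal P_l$ is the $\sigma$-field generated by this randomness and by the increments of $X_l$ up to time $0$. It determines the state of the neuron at time $0$ and its earlier spikes. We let $\mathcal H_l$ be the closed linear span in $L^2$ of the counts $N_l(I)$, with $I\subset(-\infty,0]$ bounded, and we write $\|\cdot\|$ for the $L^2$ norm.

By \eqref{eq:recursion}, the map
\[
N_{l-1}(I)\longmapsto \big(X_l(I)-\E X_l(I)\big)/\sigma_l
\]
extends to a linear isometry. It turns projection onto $\mathcal H_{l-1}$ into conditional expectation given $\mathcal P_l$.

\subsection{Gaussian measures}\label{sec:gauss}

We use two standard facts \cite{bogachev,janson}.

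\emph{Change of measure.} Let $\Q$ be a centred Gaussian law. Suppose that, in coordinates that are orthonormal for $\Q$, a Gaussian law $\Pp$ has a mean of norm at most $\eta$ and a covariance $\mathrm{Id}+S$, where $S$ has Hilbert--Schmidt norm at most $\eta\le1/2$. Then the two laws are equivalent. For each $p<\infty$, the $L^p$ norm of $\log(d\Pp/d\Q)$ under either law is at most $C_p\eta$. Indeed, in an eigenbasis of $S$ this logarithm is a sum of independent quadratics, with total mean and variance $O(\eta^2)$, and all $L^p$ norms are comparable on Gaussian polynomials of degree two.

\emph{Shifts.} Let $\omega$ be a continuous Gaussian process on $[0,Y]$, started at $0$, such that $d\omega$ has a bounded covariance operator $\Gamma$ on $L^2[0,Y]$. Its Cameron--Martin space consists of the functions $k$ with $k(0)=0$ and $k'$ in the range of $\Gamma^{1/2}$. If $\Gamma$ is injective, this range is dense, and $\sup|\omega|<a$ has positive probability for every $a>0$. A measurable set that meets every line parallel to a fixed Cameron--Martin direction at most once has probability zero.

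\section{Firing Rate Collapse in Continuous Time}

\subsection{Problem identification}

Suppose that a layer fires at its target rate and that its input is then played a little more slowly. Both the mean and the fluctuations of the input slow down, but the leak does not. By the time a given number of input spikes has arrived, the leak has acted for longer. The neurons that are about to fire are close to threshold, where the leak pulls them down. Hence the layer now emits fewer spikes per input spike, and the next layer sees a larger slowdown.

Over a time $y$, a fraction of order $y$ of the neurons fire. The input moves them by about $\sqrt y$, and the extra leak moves them by about $\varepsilon y$. We thus expect each layer to lose about $\varepsilon y^{3/2}$ spikes per neuron. This agrees with the term of order $(\text{frequency})^{-1/2}$ in the linear response \cite{richardson}, which suggested the mechanism to us.

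The argument is incomplete, because the output of a slowed layer is not a slowed copy of its old output. The leak removes particular neurons, and this changes the correlation between new and earlier spikes. In the next layer that correlation acts as a drift, which is of the same order as the leak. The main part of the proof shows that the \emph{change} in this drift stays much smaller than the extra leak, however many layers there are.

\subsection{General assumptions}

Fix a constant $K\ge1$, which may be arbitrarily large.

\begin{assumption}\label{as:par}
For every $l$ we have $1/K\le\sigma_l\le K$ and $|\mu_l|\le K$. The function $f_l$ is $K$-Lipschitz and $-K\le f_l(V_{th})\le-1/K$. Moreover $V_{th}-V_r\ge1/K$ and $t_{ref}\ge1/K$.
\end{assumption}

For LIF neurons, $f_l(V_{th})<0$ means $I_{ext}<V_{th}$. The next assumption says that the initialisation has succeeded on the reference input, just after the time that we have chosen to call $0$.

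\begin{assumption}[Asynchronous irregular firing]\label{as:ai}
For $l=0,\ldots,L$, all disjoint intervals $I,J\subset(0,1/K]$ and all $h\in\mathcal H_l$,
\begin{align}
|I|/K\le\E N_l(I)&\le K|I|,\label{eq:a1}\\
\E\big[N_l(I)N_l(J)\big]&\le K|I||J|,\label{eq:a2}\\
\E\big[h^2N_l(I)\big]&\le K|I|\,\E h^2.\label{eq:a3}
\end{align}
\end{assumption}

Condition \eqref{eq:a1} puts the population rate in a band. Condition \eqref{eq:a2} is automatic in the hidden layers. Condition \eqref{eq:a3} says that a neuron's earlier spikes do not single out the time of its next one. It holds, for instance, if the firing intensity given the neuron's own history is at most $K$. Poisson trains with rates bounded above and below satisfy all three conditions for a suitable $K$. The assumption is therefore much weaker than the usual one that all layers are Poisson at the target rate. Section \ref{sec:strategy} gives networks that satisfy it at every depth.

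We now fix $0<\varepsilon\le1/2$ and a duration $s>0$. The \emph{slowed} and the \emph{sped-up} input agree with $N_0$ up to time $0$ and satisfy, respectively,
\begin{equation}\label{eq:perturb}
\tN_0(t)=N_0\big((1-\varepsilon)t\big)\qquad\text{and}\qquad\tN_0(t)=N_0\big((1+\varepsilon)t\big),\qquad0\le t\le s .
\end{equation}
After time $s$ they are arbitrary. For homogeneous Poisson input, \eqref{eq:perturb} just multiplies the rate by $1\mp\varepsilon$ for a time $s$. A tilde marks the response to the perturbed input. In every layer, the two responses have the same law up to time $0$.

Assumptions \ref{as:par} and \ref{as:ai} are in force from here to the end of Section \ref{sec:main}. The letters $c,C$ denote positive constants that depend only on $K$, and ``small'' means below such a constant. In particular, nothing depends on $L$ or on the length of the past. We write $O(y^\infty)$ for a quantity that is at most $C_py^p$ for every $p$, with $C_p$ depending only on $K$ and $p$.

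\subsection{Input spikes as a Wiener process}

Fix a layer $1\le l\le L$ of the reference network. We abbreviate $X=X_l$, $\sigma=\sigma_l$ and $g=-f_l(V_{th})$. Let
\[
Z=V_{th}-v(0)>0,\qquad M_\beta(y)=\max_{0\le t\le y}\big(X(t)-\beta t\big).
\]
The distance $Z$ is determined by the past. Our first lemma lets us treat the input as an independent Wiener process, at the price of a factor of two.

\begin{lemma}\label{lem:decouple}
Let $y$ be small and $0\le\beta\le2K$. Let $\Pp$ be the joint law of the past and of $(X(t)-\beta t)_{0\le t\le y}$. Let $\Q$ be the joint law of the past and of $(\sigma W(\Lambda_{l-1}(t)))_{0\le t\le y}$, where $W$ is an independent standard Wiener process. Then every event $E$ satisfies
\[
\Pp(E)\le2\Q(E)+O(y^\infty),\qquad \Q(E)\le2\Pp(E)+O(y^\infty).
\]
\end{lemma}

The second lemma is deterministic. It reduces firing to a condition on a running maximum, which is also the quantity behind the timestep corrections of \cite{png}.

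\begin{lemma}\label{lem:fire}
Let $R$ and $t$ be small. Drive the neuron by any right-continuous path $x$ with left limits such that $x(0)=0$ and $|x|\le R$ on $[0,t]$. With $\eta=C(R+t)\le g/2$, the following hold.
\begin{enumerate}
\item[(a)] If the neuron fires at a time $t'\in(0,t]$, then $Z\le x(t')-(g-\eta)t'$. In particular $Z\le R$.
\item[(b)] If $Z\le x(t')-(g+\eta)t'$ for some $t'\le t$, then the neuron fires in $(0,t]$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Supplementary \ref{sup:wiener}.

\subsection{Membrane distribution near the threshold}

No Fokker--Planck equation is available, since the input is not white. We can still deduce what we need about the membrane distribution from the fact that the layer fires at a bounded, positive rate.

\begin{lemma}\label{lem:layer}
We have $\Pp(Z\le x)\le Cx^2$ for all $x>0$, and $\Pp(Z\le x)\ge cx^2$ for small $x$. For small $x$ there is also an event $G_x\in\mathcal P_l$ such that
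\begin{equation}\label{eq:G}
\Pp\big(\{Z\le x\}\setminus G_x\big)=O(x^\infty),\qquad
\E\big[h^2\one_{G_x}\big]\le Cx^2\,\E h^2\quad\text{for all }h\in\mathcal H_l .
\end{equation}
\end{lemma}

\begin{proof}
Put $y=x^2$. By Lemma \ref{lem:decouple}, $|X|\le y^{0.49}$ on $[0,y]$ outside an event of probability $O(y^\infty)$. When this bound holds, Lemma \ref{lem:fire}(b) shows that the neuron fires if $Z\le x\le X(y)-2gy$. Under $\Q$ with $\beta=2g$, the second inequality is independent of the past and has probability at least some constant $c_*>0$. Hence every $F\in\mathcal P_l$ contained in $\{Z\le x\}$ satisfies
\begin{equation}\label{eq:F}
\Pp\big(F\cap\{N_l(y)=1\}\big)\ge\tfrac12c_*\Pp(F)-O(x^\infty).
\end{equation}
Taking $F=\{Z\le x\}$ and using \eqref{eq:a1} gives the upper bound for small $x$. It extends to all $x$ on enlarging $C$.

Let $G_x=\{\Pp(N_l(y)=1\mid\mathcal P_l)\ge c_*/4\}$. The first part of \eqref{eq:G} follows from \eqref{eq:F} with $F=\{Z\le x\}\setminus G_x$. The second follows from $\frac14c_*\E[h^2\one_{G_x}]\le\E[h^2N_l(y)]$ and \eqref{eq:a3}.

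For the lower bound, let $y$ be small and let $M=K\max_{[0,Ky]}W$. By \eqref{eq:a1}, Lemma \ref{lem:fire}(a) and Lemma \ref{lem:decouple} with $\beta=0$,
\[
y/K\le2\Q(Z\le M)+O(y^\infty)\le2\Pp(Z\le\rho\sqrt y)+C\,\E\big[M^2;M>\rho\sqrt y\big]+O(y^\infty).
\]
For a large enough constant $\rho$, the expectation term is at most $y/(4K)$. Thus $\Pp(Z\le\rho\sqrt y)\ge y/(4K)$ for small $y$.
\end{proof}

The next lemma counts the neurons that only just reach the threshold. These are the ones that an extra leak removes.

\begin{lemma}\label{lem:graze}
Let $y$ be small, $0\le y'\le y$, $\delta>0$ and $0\le\beta\le\beta'\le2K$. Then
\begin{align}
\Pp\big(|Z-M_\beta(y')|\le\delta\big)&\le C\big(\delta\sqrt y+\delta^2\big)+O(y^\infty),\label{eq:anti}\\
\Pp\big(M_{\beta'}(y)<Z\le M_\beta(y)\big)&\ge c(\beta'-\beta)y^{3/2}-O(y^\infty).\label{eq:graze}
\end{align}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:decouple} we may work under $\Q$, with the given $\beta$. There $M_\beta(y')$ is independent of $Z$. It is distributed as the absolute value of a centred Gaussian of variance $q\le Cy$. If $q\le\delta^2$, the probability in \eqref{eq:anti} is at most $C\,\E(M_\beta(y')+\delta)^2\le C\delta^2$. Otherwise it is at most
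\[
\frac{C\delta}{\sqrt q}\,\E\exp\Big(-\frac{(Z-\delta)_+^2}{2q}\Big)\le C\delta\sqrt q .
\]
In both cases we used $\Pp(Z\le x)\le Cx^2$.

For \eqref{eq:graze}, let $Y=\Lambda_{l-1}(y)\in[y/K,Ky]$. By Lemma \ref{lem:layer} there is a constant $a>0$ such that $a\sqrt y\le Z\le\sqrt y$ with probability at least $cy$. Given such a $Z$, with probability at least $c$ we have $\sigma W\le Z/2$ on $[0,Y/2]$ and $W(Y/2)\ge-\sqrt Y$. Given this part of the path, the maximum of $\sigma W$ on $[Y/2,Y]$ has density at least $c/\sqrt y$ on $[Z,Z+\sqrt y]$. It therefore lies in
\[
\Big[Z,\ Z+\frac{(\beta'-\beta)y}{2K^2}\Big)
\]
with probability at least $c(\beta'-\beta)\sqrt y$. The clock $\Lambda_{l-1}$ cannot reach $Y/2$ before time $y/(2K^2)$. Hence on this event $M_{\beta'}(y)<Z\le M_\beta(y)$.
\end{proof}

\subsection{Comparing the two responses}

We compare the perturbed response with the reference response at equal spike counts. For this we need to know that no positive fraction of a perturbed layer fires at a single instant.

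\begin{lemma}\label{lem:atoms}
If $s$ is small, then $\tL_l$ is continuous on $[0,s]$ for every $l$.
\end{lemma}

The proof is in Supplementary \ref{sup:atoms}. Whenever $t\le s$ and $\tL_l(t)\le\Lambda_l(1/K)$, we define the \emph{reference time} $u_l(t)\in[0,1/K]$ by
\begin{equation}\label{eq:u}
\Lambda_l\big(u_l(t)\big)=\tL_l(t).
\end{equation}
It is continuous and nondecreasing in $t$, and $u_l(0)=0$. We also define the \emph{mismatch} $d_l(t)\in\mathcal H_l$ by
\begin{equation}\label{eq:d}
\E\big[h\,d_l(t)\big]=\E\big[h\,\tN_l(t)\big]-\E\big[h\,N_l(u_l(t))\big],\qquad h\in\mathcal H_l .
\end{equation}
It measures how differently the two responses are correlated with their common past. At the input, $u_0(t)=(1\mp\varepsilon)t$ and $d_0=0$.

In the rest of this section we fix $1\le l\le L$ and write
\[
u=u_{l-1},\qquad d=d_{l-1},\qquad \lambda(t)=\max\big(t,u(t)\big).
\]

\begin{lemma}\label{lem:couple}
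Let $s$ and $y>0$ be small, let $t\le s$, and suppose that $u(t)\le y$ and
\begin{equation}\label{eq:hyp}
\|d(t')\|\le y^{1/5}\lambda(t'),\qquad0\le t'\le t .
\end{equation}
Then $X_l$ and $\tX_l$ can be coupled with a common past so that, outside an event of probability $O(y^\infty)$,
\begin{equation}\label{eq:couple}
\big|\tX_l(t')-X_l(u(t'))\big|\le y^{1/12}\lambda(t')+y^2,\qquad0\le t'\le t .
\end{equation}
\end{lemma}

\begin{proof}
For $l=1$ we can take $\tX_1=X_1\circ u$. Let $l\ge2$. The processes $X_l\circ u$ and $\tX_l$ have the same mean, by \eqref{eq:u}. Subtract it, divide by $\sigma$, and call the results $B$ and $\widetilde B$. By \eqref{eq:brownian}, both are standard Wiener processes run on the clock $\tL_{l-1}$. Write
\[
B=m+U,\qquad \widetilde B=\widetilde m+\widetilde U,
\]
where $m,\widetilde m$ are the conditional expectations given the past, and $U,\widetilde U$ are independent of the past. The difference $D=\widetilde m-m$ is the image of $d$ under the isometry. By the Cauchy--Schwarz inequality, \eqref{eq:a1} and \eqref{eq:a3},
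\begin{equation}\label{eq:cross}
\big|\E[hN_{l-1}(I)]\big|\le K|I|\,\|h\|,\qquad h\in\mathcal H_{l-1},\quad I\subset(0,1/K].
\end{equation}
Hence $\|m(t')\|\le K\lambda(t')$.

Let $\theta=y^{1/10}$. Let $\xi^+$ and $\xi^-$ be centred Gaussian processes, independent of $\widetilde U$ and of $U$ respectively, with the covariances of
\[
\theta\,\frac{m+\widetilde m}{2}\pm\frac{D}{2\theta}.
\]
Expanding the products gives
\[
\operatorname{Cov}\xi^+-\operatorname{Cov}\xi^-=\operatorname{Cov}\widetilde m-\operatorname{Cov}m=\operatorname{Cov}U-\operatorname{Cov}\widetilde U .
\]
So $\widetilde U+\xi^+$ and $U+\xi^-$ have the same law. We glue the two pairs along this sum, independently of the past. Then
\[
\widetilde B-B=D+\xi^--\xi^+ .
\]
At time $t'$, each of the three terms is a centred Gaussian with standard deviation at most $Cy^{1/10}\lambda(t')$.

Consider the $O(y^{-4})$ times in $[0,t]$ at which $\tL_{l-1}$ first equals a multiple of $y^5$. Outside an event of probability $O(y^\infty)$, we have $|\widetilde B-B|\le y^{1/12}\lambda/K$ at all these times. We may also require that neither process moves by more than $y^2/(2K)$ from one of these times until the next, or until $t$. Since $\lambda$ is nondecreasing, this gives \eqref{eq:couple}. Finally, we continue $X_l$ beyond time $u(t)$ according to its conditional law.
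\end{proof}

\subsection{The effect of one layer}

We can now make the estimate $\varepsilon y^{3/2}$ rigorous and show that the mismatch stays small. Put
\[
s_\varepsilon=(c_0\varepsilon)^{12},
\]
where $c_0$ is a sufficiently small constant depending only on $K$.

\begin{thm}\label{th:step}
Let Assumptions \ref{as:par} and \ref{as:ai} hold, and let $0<t\le s\le s_\varepsilon$ and $y>0$. Suppose that \eqref{eq:hyp} holds, together with one of the following.
\begin{enumerate}
\item[(S)] $u(t')\le(1-\varepsilon)t'$ on $[0,t]$, and $u(t)\le y\le t$.
\item[(F)] $u(t')\ge(1+\varepsilon)t'$ on $[0,t]$, and $y=u(t)\le s_\varepsilon$.
\end{enumerate}
Then $u_l(t)$ is defined, and for a constant $c_1\in(0,1]$ depending only on $K$,
\begin{gather}
u_l(t)\le y-c_1\varepsilon y^{3/2}\ \text{ in case (S)},\qquad u_l(t)\ge y+c_1\varepsilon y^{3/2}\ \text{ in case (F)},\label{eq:gain}\\
|u_l(t)-u(t)|\le C\lambda(t)^{3/2},\label{eq:crude}\\
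\|d_l(t)\|\le(y/2)^{1/5}\lambda(t).\label{eq:close}
\end{gather}
\end{thm}

\begin{proof}
Write $\lambda=\lambda(t)$, so that $y\le\lambda\le s_\varepsilon$, and put $R=y^{0.49}$. Use the coupling of Lemma \ref{lem:couple}. Let $\Omega$ be the event that \eqref{eq:couple} holds, that $|X_l|\le R$ on $[0,2y]$, and that $|\tX_l|\le R$ on $[0,t]$. The last two bounds fail with probability $O(y^\infty)$, by Lemma \ref{lem:decouple} and because $\tX_l$ has the same law on $[0,t]$ as $X_l\circ u$. Hence $\Pp(\Omega^c)=O(y^\infty)$.

Let $A(y')$ be the event that the reference neuron fires in $(0,y']$, and let $\widetilde A$ be the event that the perturbed neuron fires in $(0,t]$. Their probabilities are $\Lambda_l(y')$ and $\tL_l(t)$. Put $\delta=Cy^{1.49}\ge y^2$. On $\Omega$, Lemma \ref{lem:fire} gives
\begin{equation}\label{eq:ref}
\{Z\le M_g(y')-\delta\}\subset A(y')\subset\{Z\le M_g(y')+\delta\},\qquad y'\le y .
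\end{equation}
Together with \eqref{eq:couple}, it also gives $\{Z\le\widetilde M_-\}\subset\widetilde A\subset\{Z\le\widetilde M_+\}$ on $\Omega$, where
\begin{equation}\label{eq:pert}
\widetilde M_\pm=\max_{0\le t'\le t}\Big(X_l(u(t'))-gt'\pm C\lambda^{1/12}\lambda(t')\Big)\pm\delta .
\end{equation}
We choose $c_0$ so small that the coefficient $C\lambda^{1/12}$ is at most $g\varepsilon/4$. Note that $u$ maps $[0,t]$ onto $[0,u(t)]$.

\emph{Step 1: few neurons behave differently.} Both $\widetilde M_+$ and $\widetilde M_-$ lie within $C\lambda$ of $M_g(u(t))$. So on $\Omega$, the symmetric difference $\widetilde A\,\triangle\,A(u(t))$ implies $|Z-M_g(u(t))|\le C\lambda$. By Lemma \ref{lem:fire}(a) it also implies $Z\le R$. From \eqref{eq:anti} and Lemma \ref{lem:layer} we get
\begin{equation}\label{eq:sym}
\Pp\big(\widetilde A\,\triangle\,A(u(t))\big)\le C\min\big(\lambda\sqrt y+\lambda^2,\,R^2\big)+O(y^\infty)\le C\lambda\min\big(\sqrt\lambda,\,R\big).
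\end{equation}
Here we used $\min(\lambda^2,R^2)\le\lambda R$. The same bound holds for $|\tL_l(t)-\Lambda_l(u(t))|$. By \eqref{eq:a1}, $u_l(t)$ is defined and satisfies \eqref{eq:crude}.

\emph{Step 2: the difference has a sign.} In case (S) we have $\lambda(t')=t'$ and $(1-\varepsilon/2)t'\ge(1+\varepsilon/2)u(t')$. Hence $\widetilde M_+\le M_{g'}(y)+\delta$ with $g'=g(1+\varepsilon/2)$. We apply \eqref{eq:anti}, then \eqref{eq:graze}, and then \eqref{eq:anti} again together with \eqref{eq:ref}:
\begin{align*}
\tL_l(t)&\le\Pp\big(Z\le M_{g'}(y)\big)+Cy^{1.99}\\
&\le\Pp\big(Z\le M_g(y)\big)-c\varepsilon y^{3/2}+Cy^{1.99}\\
&\le\Lambda_l(y)-c\varepsilon y^{3/2}+Cy^{1.99}.
\end{align*}
In case (F) we have $\lambda(t')=u(t')$ and $t'\le(1-\varepsilon/2)u(t')$. Hence $\widetilde M_-\ge M_{g''}(y)-\delta$ with $g''=g(1-\varepsilon/4)$. The same three steps give
\[
\tL_l(t)\ge\Lambda_l(y)+c\varepsilon y^{3/2}-Cy^{1.99}.
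\]
Since $y\le(c_0\varepsilon)^{12}$, the error $Cy^{1.99}$ is at most half of $c\varepsilon y^{3/2}$ when $c_0$ is small. As $\Lambda_l$ is $K$-Lipschitz, \eqref{eq:gain} follows.

\emph{Step 3: the mismatch stays small.} Let $e=\one_{\widetilde A}-\one_{A(u_l(t))}$. The events $A(u_l(t))$ and $A(u(t))$ are nested, and their probabilities differ by $|\tL_l(t)-\Lambda_l(u(t))|$. So \eqref{eq:sym} gives $\E e^2\le C\lambda R$.

We have $u_l(t)\le2y$, by \eqref{eq:gain} in case (S) and by \eqref{eq:crude} in case (F). Thus on $\Omega$ we have $e=0$ unless $Z\le R$. By \eqref{eq:G}, the event $\{e\ne0\}\setminus G_R$ has probability $O(y^\infty)$. For $h\in\mathcal H_l$ with $\|h\|=1$ it follows that
\[
\E\big[h\,d_l(t)\big]=\E[he]\le\|h\one_{G_R}\|\,\|e\|+O(y^\infty)\le CR\sqrt{\lambda R}\le C\lambda\,y^{0.235}.
\]
The last step uses $y\le\lambda$. For small $y$ this gives \eqref{eq:close}.
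\end{proof}

\section{Vanishing and Exploding Activity in Deep SNNs}\label{sec:main}

\subsection{During the perturbation}

Iterating Theorem \ref{th:step} gives our main result.

\begin{thm}\label{th:main}
Consider the infinite-width network \eqref{eq:recursion} under Assumptions \ref{as:par} and \ref{as:ai}. Let $0<\varepsilon\le1/2$ and $0<s\le s_\varepsilon=(c_0\varepsilon)^{12}$. The following hold, with constants that depend only on $K$.
\begin{enumerate}
\item[(a)] For the slowed input,
\begin{equation}\label{eq:vanish}
c\min\Big(s,\frac1{L^2}\Big)\le\E\tN_L\big((0,s]\big)\le\frac{C}{(\varepsilon L)^2}.
\end{equation}
\item[(b)] For the sped-up input, if $t^*=C/(\varepsilon L)^2$ is at most $s$, then
\begin{equation}\label{eq:explode}
\E\tN_L\big((0,t^*]\big)\ge s_\varepsilon/K .
\end{equation}
\end{enumerate}
\end{thm}

For comparison, the reference response has at least $s/K$ spikes per neuron in the first interval, and at most $Kt^*$ in the second.

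\begin{proof}
(a) For $0<t\le s$ define
\[
y_0(t)=(1-\varepsilon)t,\qquad y_l(t)=y_{l-1}(t)-c_1\varepsilon\,y_{l-1}(t)^{3/2}.
\]
Each $y_l$ is increasing in $t$, and $y_{l-1}/2\le y_l\le y_{l-1}$. We claim that for all $t\in(0,s]$,
\[
u_l(t)\le y_l(t),\qquad\|d_l(t)\|\le y_l(t)^{1/5}\,t .
\]
This is true for $l=0$. If it is true for $l-1$, then (S) and \eqref{eq:hyp} hold with $y=y_{l-1}(t)$. So \eqref{eq:gain} and \eqref{eq:close} give it for $l$.

From $(1-x)^{-1/2}\ge1+x/2$ we get $y_l^{-1/2}\ge y_{l-1}^{-1/2}+c_1\varepsilon/2$. Hence
\[
\tL_L(s)\le Ky_L(s)\le\frac{4K}{(c_1\varepsilon L)^2}.
\]
For the lower bound take $t=\min(s,c/L^2)$. By \eqref{eq:crude}, $u_L(t)\ge t/2-CLt^{3/2}\ge t/4$. Thus $\tL_L(s)\ge t/(4K)$.

(b) Let $t^*=16/(c_1\varepsilon L)^2$ and $t_{-1}=t^*$. Let $t_l$ be the largest $t\le t_{l-1}$ with $u_l(t)\le s_\varepsilon$. We apply case (F) of Theorem \ref{th:step} with $y=u_{l-1}(t)$. By induction on $l\ge1$, the function $u_l$ is defined on $[0,t_{l-1}]$ and satisfies there
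\[
u_l\ge u_{l-1}+c_1\varepsilon\,u_{l-1}^{3/2},\qquad u_l(t)\ge(1+\varepsilon)t,\qquad\|d_l\|\le u_l^{6/5}.
\]
By continuity, $u_l(t_l)=s_\varepsilon$ whenever $t_l<t_{l-1}$ or $u_{l-1}(t_{l-1})=s_\varepsilon$. So either $u_L(t_L)=s_\varepsilon$ or $t_L=t^*$.

In the first case $\tL_L(t^*)\ge\Lambda_L(s_\varepsilon)\ge s_\varepsilon/K$, as claimed. In the second case we use $(1+x)^{-1/2}\le1-x/4$, valid for $0\le x\le1$. It gives
\[
u_L(t^*)^{-1/2}\le(t^*)^{-1/2}-c_1\varepsilon L/4=0,
\]
which is impossible.
\end{proof}

Take $s=s_\varepsilon$ in part (a). The slowed response violates the lower bound in \eqref{eq:a1} as soon as $L>C\varepsilon^{-7}$. Hence no network of that depth which satisfies Assumption \ref{as:par} can satisfy Assumption \ref{as:ai} both for an input and for its slowed version. This remains true if $\mu_l$, $\sigma_l$ and $f_l$ are tuned layer by layer with both inputs known in advance.

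\subsection{After the perturbation}

One might hope that the deep layers resume normal firing once the input is restored. We now show that they can only restart through a synchronous volley.

\begin{thm}\label{th:spread}
In the setting of Theorem \ref{th:main}(a), fix a horizon $T\ge s$ and let the input be arbitrary after time $s$. There are $\kappa=\kappa(K,s,T)>0$ and $L_0=L_0(K,\varepsilon,s,T)$ such that, for $L\ge L_0$, at least one of the following holds.
\begin{enumerate}
\item[(i)] Layer $L$ is almost silent up to the horizon: $\E\tN_L((0,T])\le C/(\varepsilon L)^2$.
\item[(ii)] Some hidden layer emits at least $\kappa$ spikes per neuron in a subinterval of $(0,T]$ of length at most $4T/L$.
\end{enumerate}
\end{thm}

In particular, if the population rates of all layers stay below a fixed bound, then (i) holds once $L$ is large enough.

\begin{proof}
We first find $q_0=q_0(K,s,T)\in(0,1/3]$ such that, for $l\ge2$ and $s\le t\le T$,
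\begin{equation}\label{eq:square}
q:=\tL_{l-1}(t)\le q_0\quad\Longrightarrow\quad\E\tN_l\big((s,t]\big)\le q^2 .
\end{equation}
Cut $(0,t]$ into at most $n_T=\lceil KT\rceil$ intervals of length $1/K$, the last possibly shorter. On each of them, $\tX_l$ is a Wiener process with bounded drift and variance, run for a time at most $q$. Suppose that $q\le cs$. Then, outside an event of probability $Cn_Te^{-cs^2/q}$, it oscillates by at most $s/(8K)$ on every piece. In that case all its increments over times of length at most $s$ are at most $s/(4K)$ in absolute value.

A spike at a time $t'\in(s,t]$ is then impossible. Indeed, Lemma \ref{lem:fire}(a), with the origin moved to $t'-s$, would give $0<s/(4K)-gs/2$, whereas $g\ge1/K$. A neuron fires at most $n_T$ times in $(0,t]$. So the expectation in \eqref{eq:square} is at most $Cn_T^2e^{-cs^2/q}$, and this is at most $q^2$ if $q_0$ is small enough.

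Put $\kappa=q_0/3$, $l_0=\lceil L/4\rceil$ and $\Delta=4T/L$, and suppose that (ii) fails. By Theorem \ref{th:main}(a), every layer $l\ge l_0$ satisfies $\tL_l(s)\le b$, where $b=C/(\varepsilon L)^2$. For large $L$ we have $b\le\kappa$. Let $T_j=\min(s+j\Delta,T)$. We claim that
\[
\E\tN_{l_0+j}\big((s,T_j]\big)\le\kappa,\qquad0\le j\le L-l_0 .
\]
This is trivial for $j=0$. If it holds for $j$, then $\tL_{l_0+j}(T_{j+1})\le b+\kappa+\kappa\le q_0$. By \eqref{eq:square} and $q_0^2\le\kappa$, it holds for $j+1$.

For $j\ge l_0$ we have $T_j=T$. So $q_l=\tL_l(T)$ is at most $q_0$ for $l\ge2l_0$, and \eqref{eq:square} gives $q_{l+1}\le b+q_l/3$. Therefore $q_L\le\frac32b+3^{-(L-2l_0)}$, which is at most $2b$ for large $L$.
\end{proof}

\section{Consequences for SNN Initialisation}\label{sec:strategy}

We first apply the results to the forward calibration of \cite{png}, with a refractory period included. Take LIF neurons with $I_{ext}<V_{th}$, zero-mean weights and any target rate $0<r<1/t_{ref}$. Choose $\sigma_l=\sigma$ from Siegert's formula,
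\begin{equation}\label{eq:siegert}
\frac1r=t_{ref}+\tau_m\sqrt\pi\int_{(V_r-I_{ext})/\bar\sigma}^{(V_{th}-I_{ext})/\bar\sigma}e^{x^2}\big(1+\operatorname{erf}x\big)\,dx,\qquad\bar\sigma^2=\tau_m\sigma^2r .
\end{equation}
Start the network at time $0$. Draw each neuron's potential and remaining refractory time from the stationary law under the white noise $\sigma\sqrt r\,dW$. Let the input trains be stationary with rate $r$, with gaps of at least $t_{ref}$ between spikes.

On $(0,t_{ref}]$, formula \eqref{eq:brownian} then holds for the input as well. So $X_1$ is exactly that white noise, and layer $1$ fires exactly at rate $r$. By induction, so does every layer. Conditions \eqref{eq:a2} and \eqref{eq:a3} are trivial here, because there is at most one spike and there are no earlier spikes. Both assumptions therefore hold with a $K$ that does not depend on $L$. The calibration is exact on this interval at every depth, and yet Theorems \ref{th:main} and \ref{th:spread} apply to it at every target rate.

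The proof points to a remedy in the neuron model. The instability arises because the input runs on the clock of the presynaptic activity while the leak runs on ordinary time. We can put both on the same clock. This is the principle behind the time-warp invariant neurons of G\"utig and Sompolinsky \cite{gutig}, and the following statement is its form for a deep network.

\begin{thm}\label{th:fix}
Suppose that the reference response has $\Lambda_l(t)=rt$ on $[0,T']$ for every $l$. For $t>0$, let the leak and the refractory period of layer $l$ run on the clock $\tL_{l-1}(t)/r$ in place of $t$. Let $\tN_0=N_0\circ u_0$ after time $0$, where $u_0:[0,T]\to[0,T']$ is continuous and nondecreasing with $u_0(0)=0$. Then $\tL_l(t)=r\,u_0(t)$ on $[0,T]$ for every $l$.
\end{thm}

\begin{proof}
Suppose that $\tN_{l-1}$ has the law of $N_{l-1}\circ u_0$, jointly with the past. By \eqref{eq:recursion} we may take $\tX_l=X_l\circ u_0$, and the clock of layer $l$ is $u_0$. If $v$ is the reference potential, then $v\circ u_0$ solves the modified equation. Hence $\tN_l=N_l\circ u_0$, and the claim follows by induction.
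\end{proof}

This modification needs one pooled spike count per layer. It passes changes of speed on without amplifying them. We do not claim that it damps other perturbations.

\section{Discussion and Conclusions}

Firing rate collapse was identified in \cite{png} as an effect of the timestep. We have shown that a second form of collapse is present in the continuous-time network that the timestep corrections aim to reproduce. It is caused by the leak at threshold, and it does not depend on the target rate or on the balance between excitation and inhibition. Under our assumptions, an asynchronous irregular response lies between two failures: an arbitrarily small slowdown silences the deep layers, and an arbitrarily small speed-up makes them fire a volley.

The theorems concern activity resolved in time. They allow the rate averaged over a long trial to stay near its target while the activity breaks up into volleys and gaps. A check of an initialisation that looks only at average rates can therefore miss the effect. The results also show that volleys do not require correlations due to shared input, which were the explanation given in \cite{litvak}. In the recursion \eqref{eq:recursion}, the neurons of a layer are independent.

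Several limitations remain. The results are asymptotic in depth, and our constants are too poor to predict at which layer a practical network fails. The power $L^{-2}$ is exact, but we do not expect the dependence on $\varepsilon$ to be. We have also taken the width to infinity first. Finally, the proof uses time scales of order $L^{-2}$, and it uses the fact that all fluctuations come from the previous layer. It therefore says nothing about a fixed timestep, filtered synapses, background noise or a bias above threshold. In particular, it does not conflict with the stable propagation reported in \cite{vanrossum,vos}. It does show that robust asynchronous irregular firing at large depth requires some departure from the model studied here. How large that departure has to be is the natural next question.

\newpage
\noindent\textbf{\huge Supplementary Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
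\renewcommand{\theHsection}{S\arabic{section}}

\section{Proofs on the Wiener approximation}\label{sup:wiener}

\begin{proof}[Proof of Lemma \ref{lem:decouple}]
By \eqref{eq:a1}, $\Lambda_{l-1}$ is a bi-Lipschitz map from $[0,y]$ onto an interval $[0,Y]$ with $Y\le Ky$. Define $\omega$ on $[0,Y]$ by
\[
X(t)-\beta t=\sigma\,\omega\big(\Lambda_{l-1}(t)\big).
\]
Under $\Q$, $d\omega$ is a white noise independent of the past. Under $\Pp$ it differs from this in three ways.

First, it has a mean. The mean has a density bounded by $C$, and hence $L^2$ norm at most $C\sqrt y$.

Second, its covariance is $\mathrm{Id}+S$. The identity is the diagonal part of the second moment measure of the simple point process $N_{l-1}$. By \eqref{eq:a1} and \eqref{eq:a2}, the rest is an integral operator $S$ with kernel bounded by $C$. Its Hilbert--Schmidt norm is at most $Cy$.

Third, it is correlated with the past input. Let $\Pi$ be the operator that sends $\phi\in L^2[0,Y]$ to the conditional expectation, given the past, of the centred variable $\int\phi\,d\omega-\E\int\phi\,d\omega$. Inequality \eqref{eq:cross} uses only Assumption \ref{as:ai} and holds for every $l\ge1$. It gives $\|\Pi\one_I\|\le C|I|$ for every interval $I\subset[0,Y]$. For any partition of $[0,Y]$ into intervals,
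\[
\sum_I\frac{\|\Pi\one_I\|^2}{|I|}\le CY .
\]
Refining the partition shows that $\Pi$ has Hilbert--Schmidt norm at most $C\sqrt y$.

The past input has the same law under $\Pp$ and $\Q$, and the remaining randomness in the past is independent of all inputs under both. So the change of measure of Section \ref{sec:gauss} applies with $\eta=C\sqrt y$. By Markov's inequality, the event $|\log(d\Pp/d\Q)|>\log2$ has probability $O(y^\infty)$ under both laws. Outside it, the two laws differ by at most a factor of two.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fire}]
Let $z=V_{th}-v$. While the neuron is not refractory,
\[
dz=\gamma(z)\,dt-dx,\qquad\text{where }|\gamma(z)-g|\le K|z| .
\]

(a) Consider the non-refractory stretch of $[0,t']$ that ends with the spike. Just before the reset, $-2R\le z(t')\le0$. Gronwall's inequality, run backwards from $t'$, gives $|z|\le(4R+Kt)e^{Kt}$ on this stretch. For small $R$ and $t$ this is less than $1/K$. The stretch thus cannot start from $V_r$, and so it starts at time $0$. Throughout it, $|\gamma(z)-g|\le\eta$. Hence
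\[
0\ge z(t')\ge Z+(g-\eta)t'-x(t').
\]

(b) The hypothesis gives $Z\le R<1/K$, so the neuron is not refractory at time $0$. Suppose that it does not fire in $(0,t]$. Then $z>0$ on $[0,t]$, and Gronwall's inequality gives $|z|\le(2R+Kt)e^{Kt}$. Hence $z(t')\le Z+(g+\eta)t'-x(t')\le0$, which is a contradiction.
\end{proof}

\section{Continuity of the perturbed activity}\label{sup:atoms}

\begin{proof}[Proof of Lemma \ref{lem:atoms}]
The claim for $l=0$ follows from \eqref{eq:a1} and \eqref{eq:perturb}. For $l\ge1$ we prove it by induction, together with
\begin{equation}\label{eq:quiet}
\Pp\big(\tN_l(s)=0\mid\mathcal P_l\big)>0\qquad\text{almost surely.}
\end{equation}
Since $\tL_{l-1}$ is continuous, we can write $\tX_l(t)=\sigma_l\,\omega(\tL_{l-1}(t))$, where $\omega$ is a continuous Gaussian process on $[0,Y]$ and $Y=\tL_{l-1}(s)$. If $Y=0$, the neuron receives no input and does not fire. Otherwise, let $\Gamma$ be the covariance operator of $d\omega$ given $\mathcal P_l$.

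We show that $\Gamma$ is injective. For $l=1$, the proof of Lemma \ref{lem:decouple} gives $\Gamma=\mathrm{Id}+S-\Pi^*\Pi$, which is close to the identity. Let $l\ge2$ and suppose that $\Gamma\phi=0$. By the isometry, the variable
\[
\int_0^s\phi\big(\tL_{l-1}(t)\big)\,d\tN_{l-1}(t)
\]
lies in $\mathcal H_{l-1}$, so it is $\mathcal P_{l-1}$-measurable. It vanishes on $\{\tN_{l-1}(s)=0\}$. By \eqref{eq:quiet} for layer $l-1$, it therefore vanishes almost surely. Its second moment is $\int\phi^2$, and hence $\phi=0$.

We now condition on $\mathcal P_l$. A neuron without input stays strictly below threshold on $[0,s]$, because $f_l(V_{th})<0$. By Gronwall's inequality, so does a neuron whose input is uniformly small enough. Such inputs have positive probability by Section \ref{sec:gauss}. This proves \eqref{eq:quiet}.

Finally, fix $t\in(0,s]$. Let $t_0$ be the end of the refractory period that is in progress at time $0$, or $t_0=0$ if there is none. The neuron cannot fire at time $t$ if $t_0\ge t$, or if $\tL_{l-1}$ is constant on $[t_0,t]$. In the remaining case, a spike at time $t$ requires $v^\circ(t)=V_{th}$, where $v^\circ$ solves the membrane equation from time $t_0$ without a threshold. Adding $ak$ to $\omega$, for a real number $a$ and a Cameron--Martin function $k$, changes $v^\circ(t)$ by
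\[
a\,\sigma_l\int_{t_0}^t\psi(t')\,k'\big(\tL_{l-1}(t')\big)\,d\tL_{l-1}(t').
\]
The function $\psi$ depends on the path and on $a$, but $e^{-1}\le\psi\le e$ because $f_l$ is $K$-Lipschitz and $s\le1/K$. Since the range of $\Gamma^{1/2}$ is dense, we can choose $k'$ so close to $1$ in $L^2[0,Y]$ that the integral is positive for every such $\psi$. Then $v^\circ(t)$ is strictly increasing along every line parallel to $k$. So $v^\circ(t)=V_{th}$ has probability zero, and $\tL_l$ has no jump at $t$.
\end{proof}

\end{document}
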